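# The Subtree Kernel Tolerates Edits up to Otter's Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree data often derive from a few templates, which each datum alters in many places. We determine how much alteration the subtree kernel can withstand when its weight function is chosen in the best possible way. The templates are two large conditioned Galton–Watson trees, and each vertex of a datum escapes editing with probability $\sigma$. Let $\alpha=1/4$ for ordered trees, and let $\alpha\approx0.3383$ be Otter's constant for unordered trees. One example per class gives vanishing error if and only if $\sigma>\sqrt\alpha$. For $\alpha<\sigma<\sqrt\alpha$, the optimal error is a stretched exponential in the number of examples, with an explicit exponent. For $\sigma\le\alpha$, no number of examples makes it vanish. We also show that the usual exponential weights fail for every $\sigma<1$, whereas the discriminance weight of Azaïs and Ingels, damped by an explicit factor, reaches the threshold $\sqrt\alpha$ without any tuning.

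## 1. Introduction

### 1.1 Recognition of a template

The pages of a website typically come from a common template. The subtree kernel of Vishwanathan and Smola (2002) compares two such pages through the subtrees they share, each counted with a weight. Azaïs and Ingels (2020) showed experimentally that the choice of this weight matters greatly, and proposed to learn it from the data. Their theory concerns two specially constructed templates, with one edit per datum, and shows that leaves should get weight $0$. Their learned weight, the discriminance, comes without a guarantee.

A single edit destroys all the subtrees that contain it. This raises the following question: *what fraction of the vertices can be edited before no weight function is able to recognize the template?* To our knowledge it has not been studied.

The closest results come from correlation testing. Mao et al. (2024) detect correlation between Erdős–Rényi graphs by counting trees, when the squared correlation exceeds Otter's constant. Ganassali et al. (2024) obtain this threshold for correlated Poisson Galton–Watson trees, in the limit of large mean degree. The constant appears here for the same reason as in these works: a signal that decays geometrically with size is summed over all shapes. The comparison of two correlated histograms is known as the broken sample problem (Bai and Hsing, 2005; Jiao et al., 2025). That theory assumes independent pairs of items. It does not cover our setting, where subtrees are nested and a subtree that survives in one datum is broken into pieces in another.

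### 1.2 Ordered and unordered shapes

All trees are finite and rooted. We write $\#T$ for the number of vertices of $T$ and $\mathcal H(T)$ for its height. The subtree $T[v]$ consists of $v$ and all its descendants.

A *shape* is an isomorphism class of unlabeled trees, either ordered or unordered. One of the two conventions is fixed throughout. Let $\mathcal T_k$ be the set of shapes of size $k$, and $t_k=\#\mathcal T_k$. Then
$$t_k\asymp\alpha^{-k}k^{-3/2},\tag{1}$$
where $\alpha=1/4$ in the ordered case (Catalan numbers) and $\alpha=0.33832\ldots$ in the unordered case (Otter, 1948).

### 1.3 Subtree kernel and classification rules

Let $N_\tau(T)$ be the number of subtrees of $T$ of shape $\tau$. Given weights $w_\tau\ge0$, the subtree kernel is
$$K(T,T')=\sum_\tau w_\tau N_\tau(T)N_\tau(T').$$
We identify a datum with its vector of counts, and write $\langle\cdot,\cdot\rangle$ for this bilinear form and $\|\cdot\|$ for the associated seminorm.

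Let $\bar Y^0$ and $\bar Y^1$ be the averages of the training vectors of two classes, and let $X$ be a new datum. We use two standard classifiers, with ties broken by a fair coin.

- The *similarity rule* of Balcan et al. (2008), which is the one analyzed by Azaïs and Ingels, predicts class $0$ when $\langle X,\bar Y^0-\bar Y^1\rangle>0$.
- The *centroid rule* predicts class $0$ when $\|X-\bar Y^1\|^2-\|X-\bar Y^0\|^2>0$.

### 1.4 Aim of the paper

Section 2 defines a model in which a proportion $1-\sigma$ of the vertices is edited. We then pursue three goals.

1. We bound from below the error of every classifier built on the subtree kernel, whether its weight is fixed or learned (Proposition 3). The bound holds for all sizes of the templates and of the training set.

2. We match this bound with an explicit weight (Proposition 4). This yields the three regimes of Theorem 5, whose boundaries do not depend on the offspring distribution of the templates.

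   | Examples needed for vanishing error | Edit rate, ordered | Edit rate, unordered |
   |---|---|---|
   | one per class | below 50% | below 41.8…% |
   | unboundedly many | from 50% to 75% | from 41.8…% to 66.1…% |
   | no number suffices | from 75% | from 66.1…% |

3. We compare the weights used in practice. Under the similarity rule, exponential weights are asymptotically a coin flip (Proposition 6), while a damped discriminance succeeds in the whole first regime (Theorem 7).

Section 5 discusses the scope of the results. The longer proofs are in Appendices A, B and C.

## 2. Stochastic model

### 2.1 Random templates and random edits

**Templates.** Fix an offspring distribution $p$ with mean $1$, finite variance, and $p_d>0$ for all $d\ge0$. The templates $T_0$ and $T_1$ are independent Galton–Watson trees with this distribution, conditioned to have $n$ vertices. For instance, $p_d=2^{-d-1}$ gives uniform ordered trees, and the Poisson distribution gives uniform Cayley trees. Vertices are identified with their ranks $1,\dots,n$ in depth-first order.

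**Edits.** Fix $\sigma\in(0,1)$. To produce a datum of class $i$, each vertex of $T_i$ is *edited* independently with probability $1-\sigma$. A vertex $v$, or its subtree, is *intact* if $T_i[v]$ contains no edited vertex, and *damaged* otherwise.

Intact subtrees are kept. The damaged part is rewritten with content specific to the datum, so that the subtrees it creates occur nowhere else. This plays the role of the third condition of Azaïs and Ingels, which also excludes accidental matches above an edit. These private subtrees affect only the diagonal of a Gram matrix, and we give them weight $0$. A datum is therefore the vector
$$X_\tau=\#\{v\in T_i:\ v\text{ is intact and }T_i[v]\text{ has shape }\tau\}.$$

**Classification.** We observe $m$ examples $Y^{i,1},\dots,Y^{i,m}$ of each class $i$, and a datum $X$ whose class $J$ is uniform on $\{0,1\}$. All the edits are independent. A *subtree rule* is any, possibly randomized, prediction of $J$ from these $2m+1$ vectors. It may depend on $n$, $p$ and $\sigma$. This includes every kernel algorithm, such as the SVM, with any weight that is fixed or learned from the counts.

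Let $R(n,m)$ be the smallest error probability of a subtree rule. Probabilities are taken over the templates as well as the edits.

**Remark 1.** Two examples of rewriting are the following.

- Every edited vertex receives a fresh label. Our lower bound then limits the kernel only, since erasing the labels would reveal the template.
- The damaged part is discarded, and the maximal intact subtrees are hung in random order below a root with a fresh label. The counts are then sufficient statistics, so our lower bound applies to all classifiers.

Below, $c$ and $C$ are positive constants that may depend on $p$ and $\sigma$. "With high probability" refers to $n\to\infty$.

### 2.2 Subtrees of a given size

Let $\Pi$ be the law of the shape of the unconditioned Galton–Watson tree, and set $\pi_\tau=\Pi(\tau)/\Pi(\mathcal T_k)$ for $\tau\in\mathcal T_k$. Let $Z_k$ be the number of subtrees of size $k$ in a template. These subtrees are disjoint. The *$k$-skeleton* records their positions and the rest of the tree, but not their contents. The following facts are known.

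**Lemma 2.** *Given the $k$-skeleton, the subtrees of size $k$ are independent and their shapes have law $(\pi_\tau)_{\tau\in\mathcal T_k}$. For $1\le k\le n$,*
$$\mathbb EZ_k\ge cnk^{-3/2},\qquad\operatorname{Var}Z_k\le Cn.$$
*Moreover, $\mathbb EZ_k\asymp n\Pi(\mathcal T_k)$ for $k\le n/2$.*

**Proof.** The first claim holds because the probability of an ordered tree is proportional to a product over its vertices.

Let $S_j$ be a sum of $j$ independent variables of law $p$. By Janson (2016, Lemma 5.1),
$$\mathbb EZ_k=n\,\Pi(\mathcal T_k)\,\frac{\mathbb P(S_{n-k}=n-k)}{\mathbb P(S_n=n-1)}.$$
Since $\Pi(\mathcal T_k)=\mathbb P(S_k=k-1)/k$, both estimates of the mean follow from the local limit theorem.

For $k\le\sqrt n$, one has $\operatorname{Var}Z_k=O(nk^{-3/2})$ by Janson (2016, Lemmas 6.1 and 6.2); see Seelbach Benkner and Wagner (2022, proof of Lemma 1). For $k>\sqrt n$, we have $Z_k\le\sqrt n$. ∎

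In particular, if $B$ is binomial with parameters $(Z_k,r)$ given $Z_k$, then
$$\operatorname{Var}B\le r\,\mathbb EZ_k+r^2\operatorname{Var}Z_k\le Crn.\tag{2}$$
For $\tau\in\mathcal T_k$, this applies to $X_\tau$ with $r=\sigma^k\pi_\tau$. We write
$$y_\tau=\mathbb EX_\tau=\sigma^k\pi_\tau\,\mathbb EZ_k.$$

## 3. Theoretical limits of the subtree kernel

The information carried by one shape of size $k$ will be measured by
$$s_k(m)=\sigma^k\min(1,m\sigma^k).$$

### 3.1 A lower bound for all weights

**Proposition 3.** *For all $n,m\ge1$,*
$$R(n,m)\ge c\,\exp\Big(-\frac{8}{1-\sigma}\sum_{k\ge1}t_k\,s_k(m)\Big).$$

**Proof.** See Appendix A. ∎

### 3.2 An explicit weight

**Proposition 4.** *Fix $k$ and $m$. Set $w_\tau=1/\pi_\tau$ on $\mathcal T_k$ and $w_\tau=0$ elsewhere. The centroid rule satisfies*
$$\limsup_{n\to\infty}\mathbb P(\mathrm{error})\le3\exp\big(-c\,(t_k-1)\,s_k(m)\big),$$
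*where $c>0$ is an absolute constant.*

**Proof.** See Appendix B. ∎

This is the normalization of Pearson's $\chi^2$ statistic. Reinert et al. (2009) use it in the same spirit for word counts in sequences.

### 3.3 Three regimes

**Theorem 5.**

1. *If $\sigma>\sqrt\alpha$, then $R(n,1)\to0$ as $n\to\infty$.*
2. *If $\alpha<\sigma\le\sqrt\alpha$, then $\inf_nR(n,m)>0$ for every $m$. Set $\gamma=\log\alpha/\log\sigma-1\in(0,1]$. When $\sigma<\sqrt\alpha$ and $m$ is large,*
$$\exp\Big(-\frac{Cm^\gamma}{(\log m)^{3/2}}\Big)\le\inf_nR(n,m)\le\limsup_{n\to\infty}R(n,m)\le\exp\Big(-\frac{cm^\gamma}{(\log m)^{3/2}}\Big).$$
*When $\sigma=\sqrt\alpha$, the same holds with $3/2$ replaced by $1/2$ on the left.*
3. *If $\sigma\le\alpha$, then $\inf_{n,m}R(n,m)>0$.*

**Proof.** In case 1, $t_ks_k(1)=t_k\sigma^{2k}\to\infty$ by (1), and Proposition 4 holds for every $k$. In case 3, $\sum_kt_ks_k(m)\le\sum_kt_k\alpha^k<\infty$, and Proposition 3 applies.

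In case 2, the sum in Proposition 3 is at most $m\sum_kt_k\alpha^k<\infty$. For $m\ge2$, let $k_0=\lceil\log m/\log(1/\sigma)\rceil$. Then
$$t_ks_k(m)\asymp\begin{cases}(\sigma/\alpha)^kk^{-3/2}&\text{if }k\le k_0,\\ m(\sigma^2/\alpha)^kk^{-3/2}&\text{if }k\ge k_0.\end{cases}$$
The term $k=k_0$ has order $m^\gamma(\log m)^{-3/2}$. The whole sum has the same order if $\sigma<\sqrt\alpha$, and has order $m(\log m)^{-1/2}$ if $\sigma=\sqrt\alpha$. We conclude by Proposition 3, and by Proposition 4 with $k=k_0$. ∎

## 4. Exponential and discriminance weights

### 4.1 Exponential weights

The next result covers $w_\tau=\lambda^{\mathcal H(\tau)}$, even if $\lambda\in[0,1]$ is tuned as a function of $n$. For fixed $\lambda>0$, it also covers the variant in which leaves have weight $0$.

**Proposition 6.** *Fix $\sigma\in(0,1)$ and $m$. Let $w$ be a deterministic weight with values in $[0,1]$, possibly depending on $n$, such that $\inf_nw_\theta>0$ for some fixed shape $\theta$. As $n\to\infty$, the error of the similarity rule tends to $1/2$, and the error of the centroid rule has a positive lower limit.*

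**Proof.** Here constants may also depend on $m$, $\theta$ and $\inf_n w_\theta$. By (2), every datum satisfies
$$\mathbb E\|X-y\|^2\le Cn\sum_k\sigma^k\le Cn.\tag{3}$$

Call a vertex a *switch* of a datum if its subtree in the template has shape $\theta$, it is an only child, its parent is edited, and none of its strict descendants is edited. By Lemma 2 and (2), the number $S$ of switches is at least $cn$ with high probability. Condition on everything except whether the switches of one datum are edited. All counts are then fixed, except the count of $\theta$ in that datum. This count is a constant plus a binomial variable $B$ with parameters $(S,\sigma)$, whose atoms have mass $O(S^{-1/2})$.

*Similarity rule.* Its statistic is $D'+D''$, where
$$D'=\langle y,\bar Y^0-\bar Y^1\rangle,\qquad D''=\langle X-y,\bar Y^0-\bar Y^1\rangle.$$
By (3), $\mathbb E|D''|\le Cn$. With the switches of $Y^{0,1}$, the variable $D'$ is affine in $B$ with slope $w_\theta y_\theta/m\ge cn$. Hence $|D'|/n\to\infty$ in probability. With high probability the prediction is given by the sign of $D'$, which is independent of $J$.

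*Centroid rule.* Assume $J=0$ and let $D$ be its statistic. By (3), $\mathbb E|D|\le Cn$. The switches of $Y^{0,1}$ show that $|\bar Y^0_\theta-\bar Y^1_\theta|\ge c\sqrt n$ with probability at least $3/4$ for large $n$. Now use the switches of $X$, and let $\mathcal G$ be the conditioning $\sigma$-field. We have
$$D=\mathbb E[D\mid\mathcal G]+2w_\theta(\bar Y^0_\theta-\bar Y^1_\theta)(B-\sigma S).$$
By Markov's inequality, with probability at least $1/3$ we have simultaneously $|\mathbb E[D\mid\mathcal G]|\le Cn$, $S\ge cn$ and $|\bar Y^0_\theta-\bar Y^1_\theta|\ge c\sqrt n$. On this event, the central limit theorem gives $\mathbb P(D<0\mid\mathcal G)\ge c$. ∎

The dominance of $D'$ is the tree analogue of a known defect of the $D_2$ statistic for sequences (Lippert et al., 2002).

### 4.2 Discriminance weight

Take $m=2$ and split the training set as Azaïs and Ingels do. The examples $Y^{0,1}$ and $Y^{1,1}$ serve to learn the weight, and the similarity rule is run with $Y^{0,2}$ and $Y^{1,2}$. With one learning example in each of two classes, their discriminance weight reduces to
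$$d_\tau=\mathbf 1\{\text{exactly one of }Y^{0,1}_\tau\text{ and }Y^{1,1}_\tau\text{ is positive}\}.$$
By Theorem 5, no subtree rule using these four examples has vanishing error if $\sigma\le\sqrt\alpha$. The following result is therefore sharp.

**Theorem 7.** *Let $\sigma>\sqrt\alpha$. As $n\to\infty$, the error of the similarity rule tends to $0$ in each of the following cases:*

1. *the weight is $w_\tau=\alpha^{\#\tau/2}\,d_\tau$;*
2. *the weight is $w_\tau=d_\tau$, shapes are ordered, and the templates are uniform ordered trees.*

**Proof.** See Appendix C. ∎

**Remark 8.** The first weight depends on none of $n$, $p$ and $\sigma$. For ordered trees it is $2^{-\#\tau}d_\tau$. Exponential decay is usually justified as a compensation for the growing number of subtrees. The proof makes this quantitative: up to a factor $n^{o(1)}$, the shapes of size $k$ create a noise of at most $\sqrt{t_k}$, which the factor $\alpha^{k/2}$ cancels.

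## 5. Concluding remarks

### 5.1 Role of the weight function

For $\sigma>\sqrt\alpha$, changing only the weight takes the error of the similarity rule from $1/2$ to $0$. This is a theoretical counterpart of the gap that Azaïs and Ingels observed with the SVM on Wikipedia pages. The damped discriminance fits into their DAG computation of the kernel, since subtree sizes are obtained in one traversal.

### 5.2 Scope and open questions

The results concern edits whose content is private to a datum. Edits that can recreate a subtree of a template may lead to other thresholds. Within our model, two points remain open: the logarithmic factor in Theorem 5 at $\sigma=\sqrt\alpha$, and whether the damping in Theorem 7 is necessary for non-uniform templates.

## Appendix A. Proof of Proposition 3

We bound the mutual information $I$ between data of the same class, one shape at a time. The tool is a conditional version of the scaled Fisher information bound of Kontoyiannis et al. (2005).

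**Lemma 9.** *Let $M\in\mathbb N$, $W$ and $\Lambda\ge0$ be random variables with finitely many values, with $\mu=\mathbb E\Lambda>0$. Assume that for every function $g$,*
$$\mathbb E[M\,g(M-1,W)]=\mathbb E[\Lambda\,g(M,W)].\tag{4}$$
*Then $I(M;W)\le\operatorname{Var}(\Lambda)/\mu$.*

**Proof.** Let $Q$ be the Poisson law of mean $\mu$. Bobkov and Ledoux (1998, Corollary 4) proved that, for positive $f$,
$$\operatorname{Ent}_Q(f)\le\mu\sum_xQ(x)\frac{(f(x+1)-f(x))^2}{f(x)},$$
where $\operatorname{Ent}_Q(f)=\mathbb E_Q[f\log f]-\mathbb E_Q[f]\log\mathbb E_Q[f]$.

Let $P_u$ be the law of $M$ given $W=u$, and let $f=P_u/Q$. By (4),
$$\mu f(x+1)=f(x)\,\mathbb E[\Lambda\mid M=x,W=u],$$
and $f(x)=0$ implies $f(x+1)=0$. Applying the inequality to $f+\varepsilon$ and letting $\varepsilon\to0$ gives
$$\mathrm{KL}(P_u\|Q)\le\frac1\mu\sum_xP_u(x)\big(\mathbb E[\Lambda\mid M=x,W=u]-\mu\big)^2.$$
We conclude with $I(M;W)\le\mathbb E\,\mathrm{KL}(P_W\|Q)$ and Jensen's inequality. ∎

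Consider $2m$ data, called copies, made from one template $T$. Let $M^j_\tau$ be the number of *maximal* intact subtrees of shape $\tau$ in copy $j$. The vector $M^j$ determines all the counts of copy $j$.

Fix a copy $j$ and a size $k\le n$. A vertex $v$ is *exposed* if it is the root, or if its parent $u$ is such that $T[u]\setminus T[v]$ contains a vertex edited in copy $j$. Thus $T[v]$ is maximal intact exactly when $v$ is exposed and intact. Let $\mathcal F$ be the set of vertices $v$ with $\#T[v]=k$ that are exposed and *damaged* in copy $j$, and let $F=\#\mathcal F$.

**Lemma 10.** $\operatorname{Var}(F)/\mathbb EF\le Ck^{3/2}$.

**Proof.** A vertex with a subtree of size $k$ belongs to $\mathcal F$ as soon as it and its parent, if any, are edited. So $\mathbb EF\ge(1-\sigma)^2\mathbb EZ_k\ge cnk^{-3/2}$.

Let $U_k$ count the intact subtrees of size $k$. For $\ell>k$, let $U_\ell$ count the damaged subtrees of size $\ell$ whose edits all lie in a single subtree of size $k$ attached to their root. Their roots are in bijection with the damaged, non-exposed vertices whose subtree has size $k$. Therefore
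$$F=Z_k-\sum_{\ell\ge k}U_\ell.$$
By Lemma 2, $U_\ell$ is binomial given $Z_\ell$, with success probability at most $(\ell/k)\sigma^{\ell-k}\le(1+\ell-k)\sigma^{\ell-k}$. By (2) and the triangle inequality in $L^2$,
$$\sqrt{\operatorname{Var}F}\le C\sqrt n\,\Big(1+\sum_{i\ge0}\sqrt{(1+i)\sigma^i}\Big)\le C\sqrt n.\qquad∎$$

**Lemma 11.** *Let $\tau\in\mathcal T_k$ and $M=M^j_\tau$. Let $W$ collect all the $M^i_\theta$ with $\#\theta\ge k$ and $(i,\theta)\neq(j,\tau)$. Then*
$$I(M;W)\le C\sigma^kk^{3/2}\pi_\tau+\frac{2s_k(m)}{1-\sigma}.$$

**Proof.** Set $a=\sigma^k$. Call a vertex *hidden* if it is damaged in every copy other than $j$. Define
$$\Lambda=\frac a{1-a}\sum_{v\in\mathcal F}\chi_v,\qquad\chi_v=\begin{cases}\pi_\tau&\text{if $v$ is hidden,}\\ \mathbf 1\{T[v]\text{ has shape }\tau\}&\text{otherwise.}\end{cases}$$
We check (4) in two steps.

*Resampling the edits.* Let $E_v$ be the event that $v$ is exposed and $T[v]$ has shape $\tau$. Let $(M',W')$ be the value that $(M,W)$ would take if $v$ were edited in copy $j$. On $E_v$, all the strict ancestors of $v$ are damaged in copy $j$, whatever happens inside $T[v]$. Hence $(M',W')$ does not depend on the edits of copy $j$ inside $T[v]$, and neither does $E_v$.

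On $E_v$, the pair $(M',W')$ equals $(M-1,W)$ if $v$ is intact in copy $j$, which has conditional probability $a$. It equals $(M,W)$ otherwise. Summing over $v$, we get
$$\mathbb E[M\,g(M-1,W)]=\frac a{1-a}\,\mathbb E\Big[\sum_{v\in\mathcal F}\mathbf 1\{T[v]\text{ has shape }\tau\}\,g(M,W)\Big].$$

*Resampling the template.* For a given $v$, condition on the $k$-skeleton, on the other subtrees of size $k$, and on the sets of edited ranks of all the copies. This determines whether $v$ is a hidden element of $\mathcal F$. If it is, then $v$ and its ancestors are damaged in every copy, so $(M,W)$ is determined as well. By Lemma 2, $T[v]$ still has shape $\tau$ with probability $\pi_\tau$. The indicator can thus be replaced by $\chi_v$, which proves (4).

Given the $k$-skeleton and all the edits, the $\chi_v$ are independent with mean $\pi_\tau$. Their variance is $0$ for hidden vertices and at most $\pi_\tau$ for the others. Given $\mathcal F$, each of its elements fails to be hidden with probability $q=1-(1-a)^{2m-1}\le2\min(1,ma)$. It follows that
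$$\frac{\operatorname{Var}\Lambda}{\mathbb E\Lambda}\le\frac a{1-a}\cdot\frac{\pi_\tau^2\operatorname{Var}F+\pi_\tau q\,\mathbb EF}{\pi_\tau\,\mathbb EF}.$$
Lemmas 9 and 10 complete the proof. ∎

We now sum these bounds. Let $H$ denote entropy and set $I_j=I(M^{j+1};M^1,\dots,M^j)$. The copies are exchangeable, so $I_j$ is nondecreasing in $j$. Hence
$$mI_m\le\sum_{j=1}^{2m-1}I_j=\sum_{j=1}^{2m}H(M^j)-H(M^1,\dots,M^{2m})\le\sum_{j,\tau}H(M^j_\tau)-H(M^1,\dots,M^{2m}).$$
List the pairs $(j,\tau)$ with $\#\tau\le n$ by nonincreasing size of $\tau$. By the chain rule, the right-hand side is the sum of the mutual informations between each $M^j_\tau$ and its predecessors. These predecessors are among the variables $W$ of Lemma 11. Therefore
$$I_m\le C+\frac4{1-\sigma}\sum_kt_ks_k(m).\tag{5}$$

Finally, let $P(x,u)$ be the joint law of one datum $x$ and of $m$ other data $u$ from the same template. Their mutual information is at most $I_m$. Given $J=0$ and $J=1$, the observations have the respective laws
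$$P_0=P(x)P(u_0\mid x)P(u_1),\qquad P_1=P(x)P(u_0)P(u_1\mid x).$$
Two applications of Jensen's inequality give
$$\sum\sqrt{P_0P_1}=\sum_xP(x)\Big(\sum_u\sqrt{P(u\mid x)P(u)}\Big)^2\ge\sum_xP(x)\,e^{-\mathrm{KL}(P(\cdot\mid x)\|P)}\ge e^{-I_m}.$$
By the Cauchy–Schwarz inequality,
$$R(n,m)=\frac12\sum\min(P_0,P_1)\ge\frac14\Big(\sum\sqrt{P_0P_1}\Big)^2\ge\frac14e^{-2I_m}.$$
Together with (5), this proves Proposition 3. ∎

## Appendix B. Proof of Proposition 4

By symmetry, assume $J=0$. Set $a=\sigma^k$, $b=a+(1-a)/m$ and $d=t_k-1$. Map a count vector $x$ to
$$\big(x_\tau/\sqrt{a\pi_\tau\,\mathbb EZ_k}\big)_{\tau\in\mathcal T_k}.$$
The seminorm becomes a multiple of the Euclidean norm. Complete the unit vector $e_0=(\sqrt{\pi_\tau})_\tau$ into an orthonormal basis $e_0,\dots,e_d$.

By Lemma 2, given the number of subtrees of size $k$ in a template, the vectors of its class are jointly a sum of that many independent and identically distributed terms. This number, divided by $\mathbb EZ_k$, tends to $1$ in probability. If $\tau$ has law $\pi$, the variables $e_l(\tau)/\sqrt{\pi_\tau}$, $1\le l\le d$, are centered and orthonormal. A subtree of size $k$ is intact in one given datum with probability $a$, and in two given data with probability $a^2$.

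By the central limit theorem, the coordinates of $(X,\bar Y^0,\bar Y^1)$ along $e_1,\dots,e_d$ converge to independent centered Gaussian triples $(G_l,G^0_l,G^1_l)$. In each triple, $G^1_l$ is independent of the other two variables, and
$$\operatorname{Var}G_l=1,\qquad\operatorname{Var}G^0_l=\operatorname{Var}G^1_l=b,\qquad\operatorname{Cov}(G_l,G^0_l)=a.$$
The coordinate of $X-\bar Y^0$ along $e_0$ is also a sum of centered terms, because these data share their template. It converges, jointly with the triples, to a centered Gaussian variable $V$ of variance $(1-a)(1+1/m)\le2$.

Drop the nonnegative contribution of $e_0$ to $\|X-\bar Y^1\|^2$. The rescaled statistic of the centroid rule is then bounded below by a variable converging in law to
$$\sum_{l=1}^d\xi_l-V^2,\qquad\xi_l=(G^0_l-G^1_l)(2G_l-G^0_l-G^1_l).$$
Each $\xi_l$ has mean $2a$. It is a product of centered Gaussian variables of variances $2b$ and at most $6$, so its subexponential norm is $O(\sqrt b)$. Bernstein's inequality (Vershynin, 2018, Lemma 2.7.7 and Theorem 2.8.1) and $a\le\sqrt b$ give
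$$\mathbb P\Big(\sum_l\xi_l\le da\Big)\le\exp\Big(-cd\min\Big(\frac{a^2}b,\frac a{\sqrt b}\Big)\Big)=e^{-cda^2/b}.$$
In addition, $\mathbb P(V^2\ge da)\le2e^{-da/4}$. Since $a\ge a^2/b\ge s_k(m)/2$, the result follows from the portmanteau theorem. ∎

## Appendix C. Proof of Theorem 7

By symmetry, assume $J=0$. Write $A^i=Y^{i,1}$ and $Y^i=Y^{i,2}$, and set
$$\phi_\tau=d_\tau X_\tau(Y^0_\tau-Y^1_\tau),\qquad D_k=\sum_{\tau\in\mathcal T_k}\phi_\tau.$$
The two statistics of the theorem are $\sum_k\alpha^{k/2}D_k$ and $\sum_kD_k$. Let $L=(\log n)^2$ and
$$h_\tau=y_\tau(y_\tau+\sigma^{\#\tau})e^{-y_\tau},\qquad H_k=\sum_{\tau\in\mathcal T_k,\ y_\tau\le L}h_\tau.$$
Since $h_\tau\le\min(1,y_\tau)$ and $\sum_\tau y_\tau\le n$, we have $H_k\le\min(t_k,n)$.

**Lemma 12.** *Fix $\varepsilon\in(0,1)$. With high probability, $D_k=0$ for all $k>L$, and for all $k\le L$,*
$$D_k\ge n^{-\varepsilon}\sigma^kH_k-n^\varepsilon\big(1+\sqrt{H_k}\big).\tag{6}$$

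**Proof.** The probability that $X$ has an intact subtree of size larger than $L$ is at most $n\sigma^L=o(1)$. This gives the first claim.

*Poissonization.* Let $Z^i_k$ be the value of $Z_k$ for $T_i$. By Lemma 2 and Chebyshev's inequality, with high probability $|Z^i_k-\mathbb EZ_k|\le L\sqrt n$ for both $i$ and all $k\le L$. The relative error is then at most $\eta=CL^{5/2}/\sqrt n$.

Fix $k\le L$ and such values $z_0,z_1$. Given $Z_k^i=z_i$, the subtrees of size $k$ form two samples with independent shapes. Each subtree is intact in each datum of its class independently with probability $a=\sigma^k$.

Replace the two sample sizes by independent Poisson variables of means $z_0$ and $z_1$. These take the values $z_0$ and $z_1$ with probability at least $c/n$. It is therefore enough to show that (6) fails with probability $O(n^{-2})$ in the Poisson model, uniformly in $k$, $z_0$ and $z_1$.

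In that model, the numbers of subtrees having a given shape and intact in exactly a given set of data are independent Poisson variables. In particular, the $\phi_\tau$ are independent.

*Frequent shapes.* At most $n$ shapes satisfy $y_\tau>L$, and each of them has $\mathbb P(d_\tau\ne0)\le2e^{-L/2}$. With probability $1-O(n^{-2})$, they contribute nothing.

From now on, let $y=y_\tau\le L$ and $y_i=a\pi_\tau z_i$, so that $|y_i-y|\le\eta y$. We take $n$ large enough that $\eta L\le1$.

*Mean.* Set $\Phi(s,t)=s(s+a-t)$. Then $\mathbb E[X_\tau(Y^0_\tau-Y^1_\tau)]=\Phi(y_0,y_1)$. The event $\{A^i_\tau=0\}$ has probability $e^{-y_i}$, and conditioning on it multiplies $y_i$ by $\bar a=1-a$. Since
$$d_\tau=\mathbf 1\{A^0_\tau=0\}+\mathbf 1\{A^1_\tau=0\}-2\cdot\mathbf 1\{A^0_\tau=A^1_\tau=0\},$$
we obtain
$$\mathbb E\phi_\tau=e^{-y_0}\Phi(\bar ay_0,y_1)+e^{-y_1}\Phi(y_0,\bar ay_1)-2e^{-y_0-y_1}\Phi(\bar ay_0,\bar ay_1).$$
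At $y_0=y_1=y$, this expression equals
$$aye^{-y}\big[a(1+y)+2\bar a(1-e^{-y})\big]\ge\frac{ah_\tau}{1+y},$$
where we used $1-e^{-y}\ge y/(1+y)$.

After expanding $\Phi$, each term of $\mathbb E\phi_\tau$ is $O(h_\tau)$. Replacing $y_0$ and $y_1$ by $y$ multiplies it by $1+O(\eta L)$. Summing over the shapes with $y_\tau\le L$ and using $H_k\le\sqrt n\sqrt{H_k}$, we get
$$\sum_\tau\mathbb E\phi_\tau\ge\frac{aH_k}{1+L}-C\eta LH_k\ge\frac{aH_k}{1+L}-CL^{7/2}\sqrt{H_k}.\tag{7}$$

*Fluctuations.* Let $q\ge2$ be an integer. Given $A^i_\tau=0$, we can write $X_\tau=P_1+P_3$ and $Y^0_\tau+Y^1_\tau=P_2+P_3$, where $P_1,P_2,P_3$ are independent Poisson variables of means at most $2y$, $4y$ and $2ay$. The product of these two quantities is $P_1P_2+P_3(P_1+P_2)+P_3^2$.

The $q$-th moment of a Poisson variable of mean $\mu$ is at most $C_q\mu(1+\mu)^{q-1}$. Also, $\mathbb P(A^i_\tau=0)\le e^{1-y}$. Hence
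$$\mathbb E|\phi_\tau|^q\le C_qe^{-y}(y^2+ay)(1+y)^{2q}\le C_qL^{2q}h_\tau.$$
The inequality of Rosenthal (1970) now gives
$$\mathbb E\Big|\sum_\tau(\phi_\tau-\mathbb E\phi_\tau)\Big|^q\le C_q\Big[\Big(\sum_\tau\mathbb E\phi_\tau^2\Big)^{q/2}+\sum_\tau\mathbb E|\phi_\tau|^q\Big]\le C_qL^{2q}\big(1+\sqrt{H_k}\big)^q.$$
Take $q\ge3/\varepsilon$. By Markov's inequality, the centered sum exceeds $\frac12n^\varepsilon(1+\sqrt{H_k})$ in absolute value with probability $O(n^{-2})$. Together with (7), this proves (6). ∎

**First weight.** By (1), $\alpha^kH_k\le\alpha^kt_k\le C$. Lemma 12 thus gives, with high probability,
$$\sum_k\alpha^{k/2}D_k\ge n^{-\varepsilon}\sum_{k\le L}(\sigma\sqrt\alpha)^kH_k-CLn^\varepsilon.\tag{8}$$
It remains to find many shapes with $y_\tau$ of order $1$. Since $\sigma\sqrt\alpha>\alpha$, we can fix by (1) an integer $\ell\ge2$ such that
$$\rho:=t_\ell\,(\sigma\sqrt\alpha)^{\ell+1}>1.$$

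A *comb* with $0$ teeth is a leaf. A comb with $j$ teeth is a root with two children: the first carries a shape of $\mathcal T_\ell$, called a tooth, and the second carries a comb with $j-1$ teeth. Its size is $k=j(\ell+1)+1$. No comb has size $\ell$, so distinct sequences of teeth give distinct shapes, even in the unordered case.

Take $j=rt_\ell$ and consider the combs in which each shape of $\mathcal T_\ell$ is used as a tooth exactly $r$ times. Their number is
$$\frac{j!}{(r!)^{t_\ell}}\ge\frac{t_\ell^{\,j}}{(j+1)^{t_\ell}}.$$
They all have the same probability
$$\Pi(\tau)=p_0\beta^r,\qquad\beta=\prod_{\theta\in\mathcal T_\ell}\big(\iota\,p_2\,\Pi(\theta)\big),$$
where $\iota=1$ in the ordered case and $\iota=2$ in the unordered case. As this is a positive probability for every $r$, we have $0<\beta\le1$.

Set $\beta'=\beta\sigma^{(\ell+1)t_\ell}<1$ and $r=\lfloor\log n/\log(1/\beta')\rfloor$. Then $j$ and $k$ have order $\log n$. By Lemma 2, these combs satisfy
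$$y_\tau\asymp n\sigma^k\Pi(\tau)\asymp n(\beta')^r\asymp1,$$
and therefore $h_\tau\ge c$. Consequently, for some $\delta>0$ and all large $n$,
$$(\sigma\sqrt\alpha)^kH_k\ge c\,\rho^{\,j}(j+1)^{-t_\ell}\ge n^\delta.$$
With $\varepsilon<\delta/2$, the right-hand side of (8) is positive for large $n$.

**Second weight.** Here $\sigma>1/2$ and $\Pi(\tau)=2\cdot4^{-k}$ on $\mathcal T_k$. So $y_\tau\asymp n(\sigma/4)^k$ for $k\le L$. Let $\kappa=\lfloor\log n/\log(4/\sigma)\rfloor$. The shapes of size $\kappa$ have $y_\tau\asymp1$, whence
$$\sigma^\kappa H_\kappa\ge c\,(4\sigma)^\kappa\kappa^{-3/2}.$$
For $k\le\kappa$, we have $H_k\le t_k\le4^\kappa$. For $k>\kappa$, we have $H_k\le\sum_{\tau\in\mathcal T_k}y_\tau\le n\sigma^\kappa\le C4^\kappa$. By Lemma 12, with high probability,
$$\sum_kD_k\ge2^\kappa\big(c\,n^{-\varepsilon}(2\sigma)^\kappa\kappa^{-3/2}-CLn^\varepsilon\big).$$
Since $(2\sigma)^\kappa$ grows like a positive power of $n$, this is positive for small $\varepsilon$ and large $n$. ∎
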